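\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\def\cX{\mathcal{X}}
\def\cV{\mathcal{V}}
\def\cQ{\mathcal{Q}}
\def\hq{\hat{q}}
\def\Ex{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Efficient Distribution Learning with Valid Outputs:\\ A Zero-or-Linear Law for Validity Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model with small loss can still produce invalid outputs. Validity-constrained distribution learning asks how many queries to a validity oracle are needed to bring their probability below $\epsilon_2$. When the valid region lies in a class of VC-dimension $D$ and the fitted model has constant validity, Rittler and Chaudhuri obtain $\tilde{O}(D/\epsilon_2)$ queries by checking random outputs, and suggest that choosing queries actively could do much better. We determine the dependence on $\epsilon_2$ for polynomial-time learners, for every validity class. Our main result is an unconditional elimination theorem. For an absolute constant $C$, any learner that reaches invalidity $\epsilon_2$ on every domain with at most $1/(C\epsilon_2)$ queries can be converted, with polynomial overhead, into one that reaches invalidity $C\epsilon_2$ with no queries. Every class therefore falls into one of three regimes: efficient learners need no queries, they need a number linear in $1/\epsilon_2$ up to logarithms, or they do not exist. For halfspaces, we show under standard hardness assumptions that $D^{1-o(1)}/\epsilon_2$ queries are necessary, although none are needed given unlimited time.
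\end{abstract}

\section{Introduction}

A model that writes programs should write ones that compile, and a model that proposes molecules should propose ones that can exist. Fitting valid training data does not by itself enforce such requirements. A common remedy is to send outputs to a checker and correct the model in light of the verdicts. When the checker is a person or an experiment, the number of verdicts is the main cost.

Hanneke, Kalai, Kamath and Tzamos \cite{hkkt} formalized this problem. A learner draws valid examples from a distribution $P$ and queries an unknown validity function $v$. It must output a model with excess loss at most $\epsilon_1$ and invalid mass at most $\epsilon_2$. Rittler and Chaudhuri \cite{rc} asked in which regimes this takes fewer queries than in the worst case. For $v$ in a class of VC-dimension $D$, they label random outputs of the fitted model and filter it with the resulting classifier. This costs $\tilde{O}(D/\epsilon_2)$ queries if the model has constant validity. They propose active learning as a route to a logarithmic dependence on $1/\epsilon_2$. They also point out that lower bounds are difficult, because they must hold against samples and queries used together.

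For VC classes, no information-theoretic lower bound on queries is possible once polynomially many samples are allowed. The selective classifiers of \cite{gkkm} can remove the invalid mass without any query, by searching for regions that the model visits and the data avoid. This search is believed to be intractable even for simple classes \cite{kk}. Queries thus serve to save computation, and the relevant question is how many a polynomial-time learner needs. One might expect many answers between zero and the passive bound, depending on the class.

In this work, we show that no class has an intermediate dependence on $\epsilon_2$. We first prove that a learner making at most $1/(C\epsilon_2)$ queries can be run without the oracle, at the price of a factor $C$ in invalidity and a polynomial increase in time and samples (Theorem \ref{thm:elim}). The reduction is black-box and holds at each fixed $\epsilon_2$. It applies to improper learners with adaptive queries and any polynomial sample budget. It yields a classification of all validity classes into three regimes, each described by a computational property that does not mention queries (Theorem \ref{thm:tri}).

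Secondly, we address the dependence on the dimension. The elimination threshold grows linearly with the number of independent validity rules. For halfspaces, this shows that $D^{1-o(1)}/\epsilon_2$ queries are necessary under standard hardness assumptions (Theorem \ref{thm:half} and Corollary \ref{cor:half}). The passive scheme of \cite{rc} is therefore nearly optimal among all efficient learners.

These results concern learners that work on every domain. Our last result fixes the domain to be the Boolean cube and the model to be uniform, and allows queries to arbitrary strings. Under a standard conjecture about juntas, it gives the query complexity of a simple validity class up to a constant factor (Theorem \ref{thm:cube}). The hard instances satisfy both realizability assumptions of \cite{rc} at once.

\section{Related Work}

The learning problem is due to \cite{hkkt}, and the VC setting to \cite{rc}. Wu, Grama and Szpankowski \cite{wgs} show that valid examples alone suffice statistically to avoid hallucination when the set of facts lies in a VC class. Hanneke, Mehrotra, Velegkas and Zampetakis \cite{hmvz} study classification from positive examples and membership queries with no false positives. Kalavasis, Li and Zampetakis \cite{klz} study the time needed to learn a sampler from positive examples. To our knowledge, no earlier work determines how many validity queries efficient learners need.

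Learning without queries is closely related to learning under distribution shift. Goldwasser, Kalai, Kalai and Montasser \cite{gkkm} introduced PQ learning, in which a classifier may abstain on test points unlike the training data. Kalai and Kanade \cite{kk} proved it equivalent to reliable learning \cite{kkm}, and hence as hard for conjunctions as learning DNF formulas. Klivans, Patel, Stavropoulos and Vasilyan \cite{kpsv} recently showed that an algorithm allowed to reject a whole test distribution can be boosted into a PQ learner. Their proof uses a hybrid argument of the kind found in \cite{vadhan,kl}. Our Lemmas \ref{lem:hybrid}, \ref{lem:filter} and \ref{lem:pac} are one-sided versions of these ideas, which we prove for completeness. The new step is the passage from a learner that makes queries to a test that makes none.

Classical $\Omega(1/\epsilon)$ lower bounds for active learning hide a small region that labels must locate \cite{hy}. They do not apply here, because samples from $P$ reveal which regions can be discarded. Membership queries are known not to help in certain other settings \cite{ak,feldman}, but there they are replaced by random examples of both labels. Our reduction sees no example labeled invalid. Gaps between the sample needs of efficient and inefficient learners go back to \cite{dgr}. For the dependence on dimension, we use the standard direct-sum device of hiding one real instance among simulated ones.

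\section{Preliminaries}

\subsection{Problem Setup}

As in \cite{hkkt}, we work with discrete distributions. An instance consists of a finite domain $\cX$, a feature map $\phi:\cX\to\{0,1\}^d$, a base model $q$ and a data distribution $P$ on $\cX$, and a validity function $v=h\circ\phi$. Here $h$ belongs to a known class $\cV$ of Boolean functions on $\{0,1\}^d$. For example, $\phi$ may be an embedding and $h$ a linear probe. The invalidity of a model $p$ is $I(p)=p(v=0)$, and we assume $I(P)=0$.

The learner receives $\phi$ and $q$ as explicit lists. It may draw i.i.d.\ samples from $P$ and query $v$ adaptively anywhere in $\cX$. It outputs a list of probabilities $\hq$.

We write $f_p(x)=|\cX|\,p(x)$ for the density of $p$ relative to the uniform distribution. The loss is
\[
L_P(p)=\Ex_{X\sim P}\big[l(f_p(X))\big],\qquad l(y)=\min\big(M,\log(1/y)\big),
\]
for any fixed $M\in[2,\infty]$. This covers both the log-loss and its capped versions.

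\subsection{Goal of Learning}

For $\epsilon_1,\epsilon_2\in(0,1/2]$, an $(\epsilon_1,\epsilon_2)$-\emph{learner} for $\cV$ is an algorithm that, on every instance, with probability at least $9/10$ outputs $\hq$ with
\begin{equation}\label{eq:goal}
L_P(\hq)\le L_P(q)+\epsilon_1 \quad\text{and}\quad I(\hq)\le\epsilon_2 .
\end{equation}

Supplying $q$ separates the cost of validity from the cost of fitting a model. Algorithm 2 of \cite{rc} solves this problem after taking $q$ to be the empirical risk minimizer.

The original objective of \cite{hkkt} compares $\hq$ with the best fully-valid model $q^*$ in a class $\cQ$. Our lower bounds apply to that objective too. They use only instances in which $q$ is uniform and $I(q)<1$. For these, the class $\cQ$ of all conditionings of $q$ on a set $\{h\circ\phi=1\}$ with $h\in\cV$ satisfies $L_P(q^*)\le L_P(q)$.

\subsection{Efficiency}

Let $\cV=(\cV_d)_{d\ge1}$ be a family of classes. A learner is \emph{efficient} if it works for all $d,\epsilon_1,\epsilon_2$, uses $\poly(d,1/\epsilon_1,1/\epsilon_2)$ samples and queries, and runs in time polynomial in these parameters and the length of its input.

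A learner must work for every $\phi$, so it cannot count on producing an output with a prescribed feature vector. This is no restriction for algorithms that query only samples of their models, such as pool-based active learners and the improper learners of \cite{hkkt,rc}. Section \ref{sec:cube} treats a setting without this requirement.

PAC learning always means distribution-free learning from random labeled examples, with arbitrary circuits as hypotheses. Its running times omit a factor polynomial in the inverse error, and it is efficient if it takes time $\poly(d)$. An algorithm \emph{with advice} also reads a string that may depend on the class and the parameters, but not on the instance.

\subsection{Summary of Previous Results}

For arbitrary $v$ and bounded losses, \cite{hkkt} gives an improper learner with $O(\log|\cQ|/(\epsilon_1^2\epsilon_2))$ queries, and an exponential lower bound for proper learners. Under the log-loss with $P\in\cQ$ and bounded densities, \cite{rc} needs no queries, but minimizes the empirical loss over $\cQ$. For a class of VC-dimension $D$ and models of validity at least $\gamma$, the same paper uses $\tilde{O}(D/(\gamma\epsilon_2))$ queries. Given $q$, this scheme is efficient whenever a consistent hypothesis can be found efficiently.

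With unlimited time, the algorithm of \cite{gkkm} gives a filter that accepts almost all of $P$ and almost none of the invalid mass of $q$. It needs no queries, and Lemma \ref{lem:model} turns it into a learner. If $\mathsf{P}=\mathsf{NP}$, this takes polynomial time for every class with short descriptions that can be evaluated efficiently. Query lower bounds for such classes must therefore rest on a hardness assumption.

\section{Eliminating Validity Queries}

Throughout, $C=10^8$. We have not tried to optimize this constant. For $k\ge1$, let $\cV^k$ be the class of functions $(j,z)\mapsto h_j(z)$ on $[k]\times\{0,1\}^d$ with $h_1,\dots,h_k\in\cV$. It describes $k$ kinds of output, each with its own validity rule. We identify $\cV^1$ with $\cV$.

\subsection{Towards Detecting Invalidity without Queries}

Call a pair $(B,R)$ of distributions on $\{0,1\}^d$ \emph{$\beta$-separated}, with witness $h\in\cV$, if
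\[
B(h=1)=1\quad\text{and}\quad R(h=0)\ge\beta .
\]
A \emph{$\beta$-test} for $\cV$ receives unlabeled samples from $B$ and from $R$. It raises an alarm with probability at most $1/3$ if $B=R$, and with probability at least $2/3$ if the pair is $\beta$-separated. A family $\cV$ is \emph{detectable} if it has a $\beta$-test running in time $\poly(d,1/\beta)$.

Suppose a learner $A$ reaches invalidity $\epsilon$ with far fewer than $1/\epsilon$ queries. Build a table of samples from $B$, and mix in enough samples from $R$ that the invalid fraction is a large multiple of $\epsilon$. Run $A$ on the uniform model over this table, and answer ``valid'' to every query.

If all these answers are correct, $A$ must give little mass to most invalid rows, while its loss guarantee lets it do so for only a small share of the table. If some answer is wrong, $A$ has placed an invalid row in a very short list of queries. We cannot tell which case occurred. We can, however, give a small score to each row of low mass and a large score to each queried row. In both cases the invalid rows collect a large total score.

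\begin{restatable}{lemma}{lemScore}\label{lem:score}
Under the hypotheses of Theorem \ref{thm:elim} below, there is an integer $G=O(N)$ with the following property. For every $\beta\in[C\epsilon/8,1]$ and $\delta\in(0,1)$, a procedure $\texttt{score}(B,R,\beta)$ uses samples from $B$ and $R$, runs in time $\poly(T,N,d,\log(1/\delta))$, and outputs a circuit $g:\{0,1\}^d\to[0,G]$ such that:
\begin{enumerate}
\item[(i)] for every pair $(B,R)$, with probability $\ge1-\delta$ we have $\Ex_B[g]\le1/9$;
\item[(ii)] if $(B,R)$ is $\beta$-separated with witness $h$, with probability $\ge1-\delta$ we have $\Ex_R[g(1-h)]\ge\beta/2$.
\end{enumerate}
The procedure uses advice only if $k>1$.
\end{restatable}

\subsection{Algorithm}

\begin{algorithm}[t]
\caption{Detecting Invalidity from Scores}\label{alg:test}
\begin{algorithmic}[1]
\Procedure{\texttt{detect\_invalidity}}{$B$, $R$, $\beta$}
\While{$\beta\le1$}
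\State $w\gets$ the constant function $1$
\For{$2G$ steps}
\State $R_w\gets$ the law of: draw $z\sim R$, keep it with probability $w(z)$, else draw from $B$
\State $g\gets\texttt{score}(B,R_w,\beta/2)$
\State $w\gets w\cdot(1-g/G)$ \Comment{Remove high-scoring mass}
\EndFor
\State $u\gets\max(1-w,\ 1/36)$
\State Estimate $\Ex_R[u]-\Ex_B[u]$ to within $1/30$
\State \textbf{if} the estimate is at least $1/24$ \textbf{then return} alarm
\State Reweight $B$ and $R$ by $u$, normalize both, and set $\beta\gets3\beta/2$
\EndWhile
\State \textbf{return} no alarm
\EndProcedure
\end{algorithmic}
\end{algorithm}

A score is not yet a test, for two reasons. First, $g$ may be concentrated on a tiny part of the invalid region, since the learner could always find the same easy invalid points. The inner loop of Algorithm \ref{alg:test} repeatedly removes high-scoring mass and scores what remains. The removed mass defines a bounded weight $u$ that keeps at most a quarter of $B$ and at least $\beta/2$ of invalid mass.

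Second, the valid part of $R$ may receive unusually low weight, so that $u$ has about the same mean under $B$ and $R$. In that case, reweighting by $u$ raises the guaranteed invalid fraction from $\beta$ to $3\beta/2$. This can happen only $O(\log(1/\beta))$ times before the means must differ. Since $u$ is bounded below, each reweighting increases the cost of sampling by only a constant factor.

\subsection{Guarantees}

Boosting turns the test into a filter for the base model, which gives our main result.

\begin{restatable}{theorem}{thmElim}\label{thm:elim}
Let $\cV$ be any class on $\{0,1\}^d$, let $k\ge1$, and let $0<\epsilon\le1/(2C)$. Suppose $A$ is a $(1/100,\epsilon)$-learner for $\cV^k$ that uses at most $n$ samples and at most
\[
\frac{k}{C\epsilon}
\]
validity queries. Let $T$ bound its running time when $q$ is uniform and $|\cX|=N:=k\lceil(n+10)/\epsilon\rceil$. Then:
\begin{enumerate}
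\item[(a)] $\cV$ has a $(C\epsilon/4)$-test running in time $\poly(T,N,d)$.
\item[(b)] For every $\epsilon_1$, $\cV$ has an $(\epsilon_1,C\epsilon)$-learner that makes no validity queries. It uses $\poly(T,N,d,1/\epsilon_1)$ samples, and time polynomial in these parameters and the length of its input.
\end{enumerate}
Both algorithms use advice only if $k>1$.
\end{restatable}

The proof needs $A$ to succeed only when $q$ is uniform and $P$ is uniform on at least $99.9\%$ of the domain. The resulting lower bounds therefore hold for base models that are already very close to the data. For $k=1$, the reduction never has to answer correctly at an invalid point. The theorem thus still holds if each ``invalid'' verdict comes with an arbitrary error message, even a full description of $v$.

\section{The Query Complexity of Efficient Learners}

\subsection{Three Regimes}

Theorem \ref{thm:elim} leaves no rate between zero queries and the rate of passive sampling.

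\begin{restatable}{theorem}{thmTri}\label{thm:tri}
Every family $\cV$ satisfies exactly one of the following.
\begin{enumerate}
\item[(I)] $\cV$ is detectable. Then it has an efficient learner that makes no queries.
\item[(II)] $\cV$ is efficiently PAC learnable but not detectable. Then it has an efficient learner that makes
\[
\frac{\poly\big(d,\log(1/(\epsilon_1\epsilon_2))\big)}{\epsilon_2}
\]
queries, all at i.i.d.\ samples of $q$. Conversely, fix any efficient learner, any positive polynomial $p$, and $\epsilon_1=1/100$. For infinitely many $d$, there is an $\epsilon_2\le1/p(d)$ at which the learner makes more than $1/(C\epsilon_2)$ queries in the worst case.
\item[(III)] $\cV$ is not efficiently PAC learnable. Then it has no efficient learner.
\end{enumerate}
\end{restatable}

In particular, an efficient learner with $\poly(d)\log(1/\epsilon_2)$ queries, or even $\poly(d)/\epsilon_2^{0.99}$, exists only if queries are unnecessary.

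Conjunctions and affine subspaces of $\mathbb{F}_2^d$ lie in regime (I). For these classes the smallest concept containing a sample of $B$ is easy to compute, and one can compare its masses under $B$ and $R$. The next subsection places halfspaces in regime (II), under standard assumptions.

The classification also extends to validity functions of unbounded complexity.

\begin{corollary}\label{cor:agn}
Theorem \ref{thm:tri} remains true if $v$ is arbitrary and we assume only that some $h\in\cV$ satisfies $P(h\circ\phi=1)=1$ and $h\circ\phi\le v$.
\end{corollary}

This bears on the agnostic log-loss setting raised in \cite{rc}. If $M=\infty$ and $L_P(q^*)<\infty$, then the support of $q^*$ contains the data and consists of valid points. The assumption therefore holds whenever $\cV$ can express the supports of the models in $\cQ$.

\subsection{Near-Optimality of Passive Sampling for Halfspaces}

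A halfspace in dimension $D$ can simulate about $D/(2\nu)$ independent halfspaces in dimension $\nu$. Theorem \ref{thm:elim} with large $k$ therefore controls the dependence on $D$ as well.

\begin{restatable}{theorem}{thmHalf}\label{thm:half}
Halfspaces on $\{0,1\}^D$ have an efficient learner with $O(D\log(1/\epsilon_2)/\epsilon_2)$ queries. Conversely, let $A$ be any efficient learner for halfspaces, let $1\le\nu\le D/2$, and let $\epsilon_2\le1/(2C)$. Suppose that in dimension $D$, with $\epsilon_1=1/100$, it makes at most
\[
\frac{D}{4C\nu\epsilon_2}
\]
queries. Then intersections of up to $1/(C\epsilon_2)$ halfspaces on $\{0,1\}^\nu$ are PAC learnable with advice in time $\poly(D/\epsilon_2)$. If instead $A$ makes at most $1/(C\epsilon_2)$ queries, the same holds without advice.
\end{restatable}

\begin{corollary}\label{cor:half}
Fix $a,\delta,r>0$, and set $\epsilon_1=1/100$ and $\epsilon_2=D^{-a}$. If an efficient learner for halfspaces makes at most $D^{1-\delta}/\epsilon_2$ queries for all large $D$, then intersections of $\poly(\nu)$ halfspaces on $\{0,1\}^\nu$ are PAC learnable with advice in time $\poly(\nu)$. If it makes at most $D/(\epsilon_2\log^r D)$ queries, they are PAC learnable with advice in time $\exp(O(\nu^{1/r}))$.
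\end{corollary}

Polynomial-time learning of these intersections would solve the unique shortest vector problem with a polynomial gap \cite{ksh}. It would also learn DNF formulas, and so break local pseudorandom generators of polynomial stretch \cite{dv}. If either task is hard for polynomial-size circuits, no polynomial factor can be saved over the passive bound. Saving even a factor $\log^4D$ over $D/\epsilon_2$ would improve, with advice, on the $\exp(\tilde{O}(\nu^{1/3}))$ DNF algorithm of \cite{kse}.

\subsection{Unrestricted Queries on a Fixed Domain}\label{sec:cube}

The ability to synthesize arbitrary feature vectors can help for some classes \cite{kpsv}. We now show that it does not remove the linear regime.

Let $\cX=[k]\times\{0,1\}^\nu$, which is a Boolean cube when $k$ is a power of two. Let $q$ be uniform, and let $v(j,z)=h_j(z)$, where each $h_j$ is a disjunction of $\kappa\ge1$ literals on distinct variables. Such a $v$ is a small decision tree, and is recognized by an automaton with $O(k\nu)$ states. The learner may query any point. Since $\cX$ is too large to list, it outputs a circuit computing $f_{\hq}$.

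In the \emph{junta problem}, an algorithm receives the truth table of a balanced function $\chi:\{0,1\}^\kappa\to\{0,1\}$. It also receives uniform examples $z\in\{0,1\}^\nu$ labeled by $\chi(z_S)$, where $S$ is a hidden, uniformly random tuple of $\kappa$ distinct indices. It must predict the label of a fresh example.

\begin{restatable}{theorem}{thmCube}\label{thm:cube}
In this setting, let $\epsilon_1=1/100$ and $\epsilon_2=2^{-\kappa}/160$. There is a learner with running time $\poly(k,\nu,2^\kappa)$ and $O(k2^\kappa+k\nu)$ queries. Any learner with running time $T$ and at most $k2^\kappa/800$ queries yields an algorithm for the junta problem with accuracy at least $0.55$ and running time $\poly(T,k,\nu,2^\kappa)$. This holds even if the learner is told a class of at most $\nu^{\kappa k}$ models that contains $P$.
\end{restatable}

The junta problem is conjectured to be hard for polynomial time when $\kappa=2\log_2\nu$ and $\chi$ is the XOR of a parity and a majority \cite{bfkl}. Under this conjecture, for $k\le\poly(\nu)$, the query complexity of polynomial-time learners is $\Theta(k/\epsilon_2)$. The VC-dimension is at most $k\kappa\log_2(2\nu)=O(k\log^2(1/\epsilon_2))$. On the same hard instances, Theorem 1 of \cite{rc} succeeds with $\tilde{O}(k/\epsilon_2)$ samples and no queries, so the whole query cost is computational.

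\section{Conclusion}

For a learner that works on every domain, a budget of $1/(C\epsilon_2)$ validity queries can be traded for polynomially more valid data and computation. As a function of $\epsilon_2$, an efficient learner therefore either needs no checker or can do little better than checking random outputs. Savings from active learning must come from restrictions on the distributions, or from the ability to synthesize useful queries.

Three questions remain. The bounds in regime (II) differ by a factor $\poly(d)$ and logarithms, and we nearly closed this gap only for halfspaces. The advice used for $k>1$ may be avoidable. Finally, we do not know which dependences on $\epsilon_2$ can occur when the learner may query arbitrary feature vectors.

\begin{thebibliography}{99}
\bibitem{hkkt} S. Hanneke, A. Kalai, G. Kamath, and C. Tzamos. Actively avoiding nonsense in generative models. COLT, 2018.
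\bibitem{rc} N. Rittler and K. Chaudhuri. Distribution learning with valid outputs beyond the worst-case. NeurIPS, 2024.
\bibitem{gkkm} S. Goldwasser, A. Kalai, Y. Kalai, and O. Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. NeurIPS, 2020.
\bibitem{kk} A. Kalai and V. Kanade. Efficient learning with arbitrary covariate shift. ALT, 2021.
\bibitem{wgs} C. Wu, A. Grama, and W. Szpankowski. No free lunch: Fundamental limits of learning non-hallucinating generative models. arXiv:2410.19217, 2024.
\bibitem{hmvz} S. Hanneke, A. Mehrotra, G. Velegkas, and M. Zampetakis. What is learnable in Valiant's theory of the learnable? arXiv:2605.13840, 2026.
\bibitem{klz} A. Kalavasis, S. Li, and M. Zampetakis. PAC learning to sample: On computational aspects of language generation. arXiv:2611.33464, 2026.
\bibitem{kkm} A. Kalai, V. Kanade, and Y. Mansour. Reliable agnostic learning. JCSS, 2012.
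\bibitem{kpsv} A. Klivans, S. Patel, K. Stavropoulos, and A. Vasilyan. Equivalence of coarse and fine-grained models for learning with distribution shift. arXiv:2605.07005, 2026.
\bibitem{vadhan} S. Vadhan. On learning vs.\ refutation. COLT, 2017.
\bibitem{kl} P. Kothari and R. Livni. Improper learning by refuting. ITCS, 2018.
\bibitem{hy} S. Hanneke and L. Yang. Minimax analysis of active learning. JMLR, 2015.
\bibitem{ak} D. Angluin and M. Kharitonov. When won't membership queries help? JCSS, 1995.
\bibitem{feldman} V. Feldman. On the power of membership queries in agnostic learning. JMLR, 2009.
\bibitem{dgr} S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. SIAM Journal on Computing, 1999.
\bibitem{ksh} A. Klivans and A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. JCSS, 2009.
\bibitem{dv} A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. COLT, 2021.
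\bibitem{kse} A. Klivans and R. Servedio. Learning DNF in time $2^{\tilde{O}(n^{1/3})}$. JCSS, 2004.
\bibitem{bfkl} A. Blum, M. Furst, M. Kearns, and R. Lipton. Cryptographic primitives based on hard learning problems. CRYPTO, 1993.
\bibitem{schapire} R. Schapire. The strength of weak learnability. Machine Learning, 1990.
\bibitem{behw} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. JACM, 1989.
\end{thebibliography}

\newpage
\section{Appendix}

\subsection{Conventions and Standard Tools}

Our reductions may give a learner answers that fit no instance, so every run is cut off at the learner's stated time, sample and query bounds. We truncate rejection sampling after polynomially many attempts and round probabilities to polynomially many bits. The resulting errors are exponentially small and are absorbed by the slack in the constants.

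We use two results of Schapire \cite{schapire}. First, a learner that achieves accuracy $1/2+\alpha$ under every distribution can be boosted to a PAC learner with overhead $\poly(1/\alpha)$. Second, if $\cV$ is efficiently PAC learnable, then a polynomial-time algorithm, given any sample $S$ consistent with $\cV_d$, outputs with probability $0.99$ a consistent circuit of description length $\poly(d,\log|S|)$.

\subsection{From a Learner to a Score}

Call a point \emph{light} if the learner's output has $f_{\hq}(x)<1/4$ there. If a run produces no distribution, no point is light. The two requirements in \eqref{eq:goal} imply that few points are light and that almost all invalid points are.

\begin{lemma}\label{lem:light}
Let $q$ be uniform, and let $P$ be uniform on at least $99.9\%$ of $\cX$. If $\hq$ satisfies \eqref{eq:goal} with $\epsilon_1=1/100$, then at most $|\cX|/50$ points are light, and at most $4\epsilon_2|\cX|$ points are invalid and not light.
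\end{lemma}

\begin{proof}
The function $l(y)+y-1$ is nonnegative, and exceeds $0.6$ for $y<1/4$. We have $L_P(q)=0$ and $\Ex_P[f_{\hq}]\le1000/999$. Hence $0.6\,P(\text{light})\le1/100+1/999$, so $P(\text{light})<0.019$. Adding the points outside the support of $P$ gives the first claim. The second holds because a point that is not light has mass at least $1/(4|\cX|)$.
\end{proof}

\lemScore*

\begin{proof}
Set
\[
N_0=\Big\lceil\frac{n+10}{\epsilon}\Big\rceil,\qquad
\eta=\frac{4000\epsilon}{\beta},\qquad
\lambda=\eta\beta N_0=4000\epsilon N_0,\qquad
b=\frac{50}{C\epsilon},\qquad
G=\lceil\lambda\rceil+1 .
\]
Then $N=kN_0$, $\eta\le1/2000$, $\lambda\ge40000$ and $\lambda b=0.002N_0$.

\emph{The experiment.} The domain is a table with $k$ blocks of $N_0$ rows. A row in block $j$ has a feature $(j,z)$ and a color, red or blue. The learner does not see colors. A \emph{context} specifies a block $J$, together with a color, a feature and a verdict for every row outside that block. For $k=1$ there is only one context. Given a context, we proceed as follows.
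\begin{enumerate}
\item Independently color each row of block $J$ red with probability $\eta$, and blue otherwise. Draw its $z$ from $R$ if it is red, and from $B$ if it is blue.
\item Sample $n$ rows independently and uniformly from all blue rows of the table. If there is no blue row, or block $J$ has fewer than $0.99N_0$ unsampled blue rows, give every row score $0$ and stop.
\item Run $A$ on the table with the uniform base model and these samples. Answer ``valid'' to queries in block $J$, and use the verdicts of the context elsewhere.
\item A row of block $J$ scores $\lambda$ if it appears among the first $\lfloor b\rfloor$ queries to block $J$, and $0$ otherwise. If block $J$ has at most $N_0/10$ light rows, each of them scores $1$ more.
\end{enumerate}
The total score is always at most $\lambda b+N_0/10=0.102N_0$.

We define a random function $g_0$ from this experiment. Choose a uniform row $x$ of block $J$ and force it to be red. Make all the other random choices, including the coins of $A$, but leave the feature of $x$ open. Let $g_0(z)\in[0,G]$ be the score of $x$ when its feature is $(J,z)$. Evaluating $g_0$ takes one run of $A$ and no further samples.

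\emph{The mean under $B$.} Fix any context and any pair $(B,R)$, and give $x$ a feature drawn from $B$. Let $U$ consist of $x$ and the unsampled blue rows of block $J$. Condition on $U$, the sequence of sampled rows, all features, and the coins of $A$. These determine all scores.

Every choice of $x\in U$ is equally likely under this conditioning. Indeed, each choice gives the same numbers of red and blue rows, hence the same probability for the colors and the sample, and all rows of $U$ have features drawn from $B$. The scores vanish unless $|U|\ge0.99N_0$. Therefore
\begin{equation}\label{eq:blue}
\Ex\big[\Ex_B[g_0]\big]\le0.102/0.99<0.104 .
\end{equation}

\emph{The score on invalid points.} Let $(B,R)$ be $\beta$-separated with witness $h$, and let $Y$ be the total score of the rows of block $J$ with $h(z)=0$. Almost surely all such rows are red. Conditioning on a given row being red is the same as forcing it to be red. Hence, for every context,
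\begin{equation}\label{eq:red}
\Ex[Y]=\eta N_0\;\Ex\big[\Ex_R[g_0(1-h)]\big].
\end{equation}

Let $\mu$ be any finitely supported distribution over such triples $(B,R,h)$. Draw $k$ independent triples $(B_j,R_j,h_j)$ from $\mu$, and fill each block $j$ from $(B_j,R_j)$ as in step 1. Let $v$ be given by $(j,z)\mapsto h_j(z)$, and let $P$ be uniform on the blue rows. Run $A$ with truthful answers, and call this the \emph{honest run}. Finally, choose $J$ uniformly and independently of everything else.

The other blocks, with their true verdicts, form a context that is independent of the triple of block $J$. We couple the experiment for this context with the honest run by using the same table, samples and coins. Consider the following events.
\begin{itemize}
\item At most $N/1000$ rows are red, and block $J$ has at most $N_0/1000$ red rows and at least $0.95\lambda$ invalid rows. Given its triple, block $J$ has at least $\lambda\ge40000$ invalid rows in expectation. By Chernoff bounds, this event fails with probability at most $0.02$. Since $n\le\epsilon N_0$, it implies that the experiment passes step 2.
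\item The honest run has at most $N/50$ light rows, and at most $4\epsilon N$ invalid rows that are not light. By Lemma \ref{lem:light}, this fails with probability at most $0.1$ on any table with at most $N/1000$ red rows.
\item In the honest run, block $J$ has at most $N_0/10$ light rows, has at most $200\epsilon N_0=0.05\lambda$ invalid rows that are not light, and receives at most $b$ queries. Given any table and honest run satisfying the second event, Markov's inequality over $J$ bounds the failure probability by $1/5+1/50+1/50$.
\end{itemize}
All three events hold with probability at least $0.64$. Suppose they do.

The two runs agree until the first query to an invalid row of block $J$. If there is such a query, it is among the first $\lfloor b\rfloor$ queries to that block, so $Y\ge\lambda$. If there is none, the runs are identical. At least $0.9\lambda$ invalid rows of block $J$ are then light, and each scores at least $1$. Thus $\Ex[Y]\ge0.64\cdot0.9\lambda>0.57\lambda$.

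By \eqref{eq:red}, for every $\mu$ there is a context for which
\begin{equation}\label{eq:payoff}
\Ex\big[\Ex_R[g_0(1-h)]\big]\ge0.57\beta
\end{equation}
holds on average over $\mu$. For $k=1$, taking $\mu$ to be a point mass gives \eqref{eq:payoff} for every triple.

\emph{Choosing contexts when $k>1$.} There are finitely many contexts. By the minimax theorem, for any finite set of triples some distribution over contexts satisfies \eqref{eq:payoff} for each of them. Each triple imposes a closed condition on a compact simplex, so a single distribution $\pi$ works for all triples.

For a fixed context, $g_0(z)$ is a randomized function of at most $(2N_0+1)d$ input bits, namely $z$ and $N_0$ samples from each of $B$ and $R$. Draw $O(G^2N_0d/\beta^2)$ contexts from $\pi$. By Hoeffding's inequality and a union bound over inputs, there is such a list for which replacing $\pi$ by a uniform element of the list changes the expected value on every input by at most $\beta/200$. This list is the advice.

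\emph{Averaging.} We can now sample $g_0$ with $\Ex[\Ex_B[g_0]]\le0.11$ for every pair, by \eqref{eq:blue}, and with $\Ex[\Ex_R[g_0(1-h)]]\ge0.55\beta$ for every $\beta$-separated pair and witness. Let $g$ be the average of $O(G^2\beta^{-2}\log(2/\delta))$ independent copies. Hoeffding's inequality gives (i) and (ii). Since $1/\beta\le N$, the running time is as claimed.
\end{proof}

\subsection{From Scores to a Test}

We next show that the inner loop of Algorithm \ref{alg:test} converts scores into a bounded weight, and that the outer loop converts these weights into a test.

\begin{lemma}\label{lem:test}
Under the hypotheses of Theorem \ref{thm:elim}, Algorithm \ref{alg:test} with $\beta=C\epsilon/4$ is a $\beta$-test running in time $\poly(T,N,d)$.
\end{lemma}

\begin{proof}
Write $B_i$, $R_i$, $\beta_i=(3/2)^i\beta$ and $u_i$ for the quantities in round $i=0,1,\dots$ of the outer loop. There are $O(\log(1/\beta))$ rounds. Choose the confidence parameters so that, with probability at least $0.9$, all estimates are accurate and all applicable conclusions of Lemma \ref{lem:score} hold. We work on this event.

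If $B=R$, then $B_i=R_i$ for all $i$. Every estimate is at most $1/30<1/24$, so there is no alarm.

Now suppose that $(B_i,R_i)$ is $\beta_i$-separated with witness $h$. Each inner step lowers $\Ex_{B_i}[w]$ by $\Ex_{B_i}[wg]/G\le1/(9G)$. After $2G$ steps,
\[
\Ex_{B_i}[u_i]\le\frac29+\frac1{36}=\frac14 .
\]
Consider $\Ex_{R_i}[w(1-h)]$, which equals $R_w(h=0)$ and starts at a value of at least $\beta_i$. As long as it is at least $\beta_i/2$, the pair $(B_i,R_w)$ is $(\beta_i/2)$-separated, and the next step lowers it by
\[
\frac{\Ex_{R_i}[wg(1-h)]}{G}=\frac{\Ex_{R_w}[g(1-h)]}{G}\ge\frac{\beta_i}{4G}.
\]
Either this happens in all $2G$ steps, or the quantity falls below $\beta_i/2$. In both cases it decreases by at least $\beta_i/2$ in total, so $\Ex_{R_i}[u_i(1-h)]\ge\beta_i/2$.

If $\Ex_{R_i}[u_i]\ge1/3$, the estimate is at least $1/12-1/30>1/24$, and the alarm is raised. Otherwise
\[
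R_{i+1}(h=0)\ge\frac{\beta_i/2}{1/3}=\beta_{i+1}\quad\text{and}\quad B_{i+1}(h=1)=1 .
\]
The second case is impossible in the last round, where $\beta_{i+1}>1$. By induction, a $\beta$-separated pair causes an alarm.

To sample from $B_i$ or $R_i$, draw $z$ from the original distribution and accept it with probability $\prod_{j<i}u_j(z)$. This product is at least $36^{-i}\ge\beta^9$, because $(3/2)^i\le1/\beta$ and $36<(3/2)^9$. Each $u_j$ is built from polynomially many stored tables, and evaluating it requires neither new samples nor the earlier weights. The total running time is therefore $\poly(T,N,d)$.
\end{proof}

\subsection{From a Test to a Learner without Queries}

This subsection follows the plan of \cite{kpsv}, which is to extract a weak distinguisher and boost it. In our one-sided setting, gradient descent on a convex potential suffices for the boosting.

\begin{lemma}\label{lem:hybrid}
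Suppose a $\beta$-test uses $s$ samples from each distribution, and let $\alpha=1/(6s)$. From samples of a $\beta$-separated pair, one can generate a random Boolean function $g$ that satisfies $\Ex_R[g]-\Ex_B[g]\ge\alpha$ with probability at least $\alpha$. Evaluating $g$ takes one run of the test.
\end{lemma}

\begin{proof}
Let $p_i$ be the alarm probability when the first sample comes from $B$, and the second consists of $i$ points from $R$ followed by $s-i$ points from $B$. Then $p_0\le1/3$ and $p_s\ge2/3$. Choose $i\in[s]$ uniformly, draw such samples and the coins of the test, and let $g(z)$ indicate an alarm when the $i$-th point of the second sample is replaced by $z$. The random variable $\Ex_R[g]-\Ex_B[g]$ is at most $1$ and has mean $(p_s-p_0)/s\ge2\alpha$. It is therefore at least $\alpha$ with probability at least $\alpha$.
\end{proof}

\begin{lemma}\label{lem:filter}
Suppose $\cV$ has a $\beta$-test running in time $\tau$, and let $\rho\in(0,1)$. Let $B,R$ be any distributions, and let $h\in\cV$ be an unknown function with $B(h=1)=1$. From samples of $B$ and $R$, in time $\poly(\tau,d,1/\beta,1/\rho)$, one can compute a Boolean circuit $F$ such that with probability $0.99$,
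\[
B(F=0)\le\rho\quad\text{and}\quad R(F=1,\ h=0)\le2\beta .
\]
\end{lemma}

\begin{proof}
Let $\alpha$ be as in Lemma \ref{lem:hybrid}, and set $K=4/\rho$ and $\theta=\alpha\beta/4$. Let $\sigma(t)=\min(1,\max(0,t))$ and $\Psi(t)=\int_0^t\sigma$. For a function $y:\{0,1\}^d\to\mathbb{R}$, write $\omega=\sigma\circ y$ and define
\[
\Phi(y)=K\,\Ex_B[\Psi(y)]+\Ex_R[\Psi(1-y)],\qquad
\Gamma(g)=\Ex_R[(1-\omega)g]-K\,\Ex_B[\omega g].
\]
We have $\Phi\ge0$ and $\Phi(0)=1/2$. Since $\sigma$ is $1$-Lipschitz and $\sigma(1-t)=1-\sigma(t)$, every $g$ with $|g|\le1$ satisfies
\[
\Phi(y+tg)\le\Phi(y)-t\,\Gamma(g)+t^2(1+K)/2 .
\]
Starting from $y=0$, we can thus take at most $(1+K)/\theta^2$ steps of size $t=\theta/(1+K)$ in directions with $\Gamma(g)\ge\theta$.

Call $y$ \emph{finished} if $K\,\Ex_B[\omega]\le2$ and $\Ex_R[(1-\omega)(1-h)]\le\beta$. We claim that if $y$ is not finished, we can find a direction with $\Gamma(g)\ge2\theta$. Let $a=\Ex_R[1-\omega]\le1$ and $a'=K\,\Ex_B[\omega]$. If $|a-a'|\ge2\theta$, one of the constants $\pm1$ works.

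Otherwise $a'\le2$, so it is the second condition that fails. Then $a>\beta$ and $a'>\beta/2$. The distributions $B'\propto\omega B$ and $R'\propto(1-\omega)R$ are $\beta$-separated, and both can be sampled by rejection with acceptance probability at least $\beta/(2K)$. With probability at least $\alpha$, Lemma \ref{lem:hybrid} applied to this pair returns $g$ with
\[
\Gamma(g)=a\big(\Ex_{R'}[g]-\Ex_{B'}[g]\big)+(a-a')\Ex_{B'}[g]\ge\alpha\beta-2\theta=2\theta .
\]

In each step, the algorithm lists the two constants and polynomially many independent outputs of Lemma \ref{lem:hybrid}, skipping any for which rejection sampling times out. It estimates each $\Gamma(g)$ to within $\theta/2$. It moves along a direction with estimate at least $3\theta/2$, and stops if there is none. With probability $0.99$, every step has $\Gamma(g)\ge\theta$ and the final $y$ is finished.

Let $F$ indicate the event $\omega<1/2$. Markov's inequality gives $B(F=0)\le4/K=\rho$ and $R(F=1,h=0)\le2\beta$.
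\end{proof}

To turn a filter into a model, we move rejected mass to a point known to be valid, as in \cite{hkkt}. We leave a small part of it in place so that the uncapped loss stays controlled.

\begin{lemma}\label{lem:model}
Suppose $P(F\circ\phi=0)\le\epsilon_1/\log(2/\epsilon_2)$ and $q(F\circ\phi=1,\ v=0)\le\epsilon_2/2$. Then from $F$ and one sample of $P$ we can compute a model satisfying \eqref{eq:goal}.
\end{lemma}

\begin{proof}
Multiply $q(x)$ by $\epsilon_2/2$ wherever $F(\phi(x))=0$, and add the removed mass to the sampled point, which is valid. The invalidity is at most $\epsilon_2/2+\epsilon_2/2$. The loss does not increase at accepted points, and increases by at most $\log(2/\epsilon_2)$ at rejected points.
\end{proof}

One can renormalize instead of using the sampled point. If $q$ is within total variation distance $1/2$ of $P$ and $P(F\circ\phi=0)\le1/4$, at least a quarter of $q$ is accepted, so this costs at most a factor $4$ in invalidity.

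\thmElim*

\begin{proof}
Part (a) is Lemma \ref{lem:test}. For part (b), set $\epsilon_2=C\epsilon$, and let $B$ and $R$ be the laws of $\phi(X)$ under $P$ and $q$. Apply Lemma \ref{lem:filter} with $\beta=\epsilon_2/4$ and $\rho=\epsilon_1/\log(2/\epsilon_2)$, followed by Lemma \ref{lem:model}.
\end{proof}

\subsection{The Three Regimes}

Two more lemmas connect tests with PAC learning. The first adapts the observation that reliable learners can learn intersections \cite{kkm}.

\begin{lemma}\label{lem:pac}
If $\cV$ has a $\beta$-test running in time $\tau$, then intersections of at most $1/\beta$ members of $\cV$ are PAC learnable in time $\poly(\tau,d)$, using the same advice as the test.
\end{lemma}

\begin{proof}
Let $H$ be such an intersection, let $\mu$ be any distribution, and let $\alpha$ be as in Lemma \ref{lem:hybrid}. If $|\mu(H=1)-1/2|\ge\alpha/4$, a constant has accuracy at least $1/2+\alpha/4$.

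Otherwise, we can sample from $B=\mu(\cdot\mid H=1)$ and $R=\mu(\cdot\mid H=0)$. One of the concepts defining $H$ vanishes on at least a $\beta$ fraction of $R$, so this pair is $\beta$-separated. With probability at least $\alpha$, Lemma \ref{lem:hybrid} returns $g$ with $\Ex_R[g]-\Ex_B[g]\ge\alpha$. The hypothesis $1-g$ then has accuracy at least $1/2+\alpha/2-\alpha/4$.

Generate polynomially many candidates, add the two constants, and select the best on a fresh sample. This achieves accuracy $1/2+\alpha/8$ with high probability, and boosting completes the proof.
\end{proof}

\begin{lemma}\label{lem:onetest}
If $\cV$ has an efficient learner, then it has a $1$-test running in time $\poly(d)$.
\end{lemma}

\begin{proof}
Let $\eta=1/2000$, $\epsilon_1=1/100$ and $\epsilon_2=\eta/100$. Let $n$ and $m$ be the learner's sample and query bounds, and let $N$ be a sufficiently large constant multiple of $n+m+1$. Build $N$ independent rows, each red with a feature from $R$ with probability $\eta$, and otherwise blue with a feature from $B$.

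Draw $2n$ rows uniformly, and stop without an alarm if fewer than $n$ draws are blue. Run the learner with the uniform base model and the first $n$ blue draws, answering ``valid'' exactly on blue rows. Let $U$ be the set of rows that are not light, not drawn and not queried. Raise an alarm if $|U|\ge N/2$ and at most $4\epsilon_2N$ rows of $U$ are red.

If the pair is $1$-separated, all answers are truthful. With probability at least $0.98$, at most $N/1000$ rows are red and there are enough blue draws. By Lemma \ref{lem:light}, the alarm probability is then at least $0.98\cdot0.9>2/3$.

If $B=R$, colors are independent of features. Given the features and the entire run, the rows of $U$ are still independently red with probability $\eta$. When $|U|\ge N/2$, the expected number of red rows in $U$ is at least $50\epsilon_2N$. A Chernoff bound makes the alarm probability less than $1/3$.
\end{proof}

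\thmTri*

\begin{proof}
By Lemma \ref{lem:pac} with $\beta=1$, a detectable family is efficiently PAC learnable. The three conditions are therefore exclusive and exhaustive. The conclusion of (I) follows from Lemmas \ref{lem:filter} and \ref{lem:model}, as in Theorem \ref{thm:elim}(b). The conclusion of (III) follows from Lemmas \ref{lem:onetest} and \ref{lem:pac}.

For the upper bound in (II), let $\rho=\epsilon_1/\log(2/\epsilon_2)$. For a length $\ell$ chosen below, draw $\lceil(\ell+6)/\rho\rceil$ samples from $P$ and label their features $1$. Query $\lceil2(\ell+6)/\epsilon_2\rceil$ samples of $q$, and label the features of the invalid ones $0$. These labels are consistent with $h$.

By Schapire's second result, we can take $\ell=\poly(d,\log(1/(\epsilon_1\epsilon_2)))$ and find, with probability $0.99$, a consistent circuit $F$ of description length at most $\ell$. A fixed circuit violating a hypothesis of Lemma \ref{lem:model} is consistent with probability at most $e^{-\ell-6}$. A union bound over at most $2^{\ell+1}$ circuits shows that Lemma \ref{lem:model} applies to $F$ with probability at least $0.98$.

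For the lower bound in (II), suppose that for all $d\ge d_0$ and all $\epsilon_2\le1/p(d)$, an efficient learner makes at most $1/(C\epsilon_2)$ queries. Given $\beta$ and $d\ge d_0$, apply Theorem \ref{thm:elim}(a) with $k=1$ and $\epsilon=\min(\beta/(2C),1/p(d))$. This gives a $\beta$-test running in time $\poly(d,1/\beta)$. For $d<d_0$, the feature space has constant size and a $\beta$-separated pair has total variation distance at least $\beta$, so it suffices to compare empirical distributions. Thus $\cV$ is detectable, a contradiction.
\end{proof}

Corollary \ref{cor:agn} has the same proof. Both upper bounds used only that $h\circ\phi$ equals $1$ on the data and $0$ on invalid points. The lower bounds carry over because the set of instances has grown.

\subsection{Halfspaces}

\thmHalf*

\begin{proof}
The upper bound is the scheme of \cite{rc} followed by Lemma \ref{lem:model}. Let $\rho=\epsilon_1/\log(2/\epsilon_2)$. Use linear programming to find a halfspace consistent with $O(D\log(1/\rho)/\rho)$ samples of $P$ and $O(D\log(1/\epsilon_2)/\epsilon_2)$ queried samples of $q$. By the bound for consistent hypotheses in a VC class \cite{behw}, with probability $0.9$ its error is at most $\rho$ under $P$ and at most $\epsilon_2/2$ under $q$.

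For the converse, let $\cV$ be the class of halfspaces on $\{0,1\}^\nu$, and let $k=\lfloor D/(2\nu)\rfloor\ge D/(4\nu)$. Map $(j,z)$ to the vector in $\{0,1\}^D$ that holds $(z,\mathbf{1}-z)$ in its $j$-th group of $2\nu$ coordinates and is zero elsewhere. Every affine function of $z$ is a linear function of $(z,\mathbf{1}-z)$. Concatenating weights therefore represents every member of $\cV^k$ as a single halfspace of the image.

Composing feature maps makes $A$ a learner for $\cV^k$ with at most $k/(C\epsilon_2)$ queries. Theorem \ref{thm:elim}(a) gives a $(C\epsilon_2/4)$-test for $\cV$ running in time $\poly(D/\epsilon_2)$, and Lemma \ref{lem:pac} gives the PAC learner. For the last claim, use $k=1$.
\end{proof}

For Corollary \ref{cor:half}, consider intersections of $t\le\poly(\nu)$ halfspaces. In the first case, choose a sufficiently large $D=\poly(\nu)$ with $D\ge2\nu$, $D^\delta\ge4C\nu$ and $D^a\ge2Ct$. In the second case, choose $D=\lceil\exp((4C\nu)^{1/r})\rceil$, which satisfies $D\ge2\nu$ and $D^a\ge2Ct$ for large $\nu$. Theorem \ref{thm:half} applies in both cases.

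\subsection{Unrestricted Queries}

Here a query need not lie in any table we control, so we argue differently. We choose the invalid region at random among many disjoint subcubes that the data avoid. A few queries are unlikely to hit it, and avoiding most of the candidates amounts to predicting the junta.

\thmCube*

\begin{proof}
For the upper bound, query uniform points in each block until an invalid one is found. By Markov's inequality, this takes at most $10k2^\kappa$ queries in total with probability $0.9$. Flipping each coordinate of these points identifies every $h_j$ with $k\nu$ more queries. The uniform distribution on the valid set satisfies \eqref{eq:goal}.

For the lower bound, fix a balanced $\chi$. Draw independent uniform tuples $S_1,\dots,S_k$, and independent uniform strings $y_1,\dots,y_k\in\chi^{-1}(1)$. Let $P$ be uniform on $\{(j,z):\chi(z_{S_j})=0\}$, and let $(j,z)$ be invalid exactly when $z_{S_j}=y_j$. Then $I(P)=0$, the density of $P$ is $2$ on its support, and $P$ lies in a class of at most $\nu^{\kappa k}$ models determined by $\chi$.

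Consider a run with truthful answers whose output satisfies \eqref{eq:goal}. The function $l(t)+t/e$ is nonnegative, and is at least $2$ for $t<1/8$. Since $\Ex_P[f_{\hq}]\le2$, we get
\[
P(f_{\hq}<1/8)\le\frac12\Big(\frac1{100}+\frac2e\Big)<0.38 .
\]
The invalid set has uniform measure $2^{-\kappa}$, so the average of $f_{\hq}$ over it is at most $1/160$. Hence $f_{\hq}<1/8$ on at least $95\%$ of the invalid set.

Choose a uniform block $J$, and predict the label $1$ for $z$ exactly when $f_{\hq}(J,z)<1/8$. The truthful run succeeds with probability at least $0.9$. Its predictor is therefore correct with probability at least $0.55$ on a uniform $z$ with $\chi(z_{S_J})=0$, and at least $0.85$ on a uniform $z$ with $z_{S_J}=y_J$.

To solve the junta problem, let its hidden tuple play the role of $S_J$, and generate the other blocks ourselves. Examples labeled $0$ supply the samples of $P$ in block $J$. Answer ``valid'' to all queries in block $J$, and answer the others truthfully. This simulated run does not depend on $y_J$.

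Couple the two runs through their samples and coins, and let $b=2^\kappa/40$. The truthful run is independent of $J$, so it makes more than $b$ queries to block $J$ with probability at most $1/20$. Each of the first $\lfloor b\rfloor$ queries of the simulated run to block $J$ is invalid with probability at most $2^{1-\kappa}$. So one of them is invalid with probability at most $1/20$. Outside these two events, the runs are identical.

The simulated predictor is thus correct with probability at least $0.45$ and $0.75$ on the two kinds of test point. Since it does not depend on $y_J$, a test point of the second kind is distributed as a fresh example with label $1$. As $\chi$ is balanced, the accuracy is at least $0.6$ before the negligible error from truncated sampling.
\end{proof}

\end{document}
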